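# Sharp Threshold for the Cost of Feasibility in Box-Constrained Bi-Lipschitzian Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs to keep all evaluations inside the box when solving a box-constrained system of $n$ equations. The map may be nonsmooth, but it is bi-Lipschitzian on $\mathbb R^n$ with condition number at most $1+c/\log n$, and its zero lies in the box. For fixed $c$ and large $n$, we count the evaluations needed to halve the residual and prove that: (a) if $c<\pi$, a randomized feasible method needs only $O(n)$ evaluations on any box; (b) if $c>\pi$, the optimal number for randomized feasible methods on $[-1,1]^n$ is $\exp(n^{1-\pi/c+o(1)})$, and no box has a larger exponent; (c) on this cube, if the gradient of the merit function has Lipschitz constant $n^\beta$ with $\beta\ge1/2$, the optimal number for deterministic feasible methods is polynomial for $c<\pi$ and $\exp(n^{1-o(1)})$ for $c>\pi$; (d) in the setting of (c) with $c>\pi$, allowing evaluations at distance $n^\gamma$ from the cube restores polynomial cost if $\gamma>(1-\pi/c)/2$, but not if $\gamma<(1-\pi/c)/2$. The lower bounds hold even for maps with Lipschitzian Jacobians.

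**Key Words.** Nonsmooth equations, box constraints, feasible methods, global convergence, evaluation complexity.

## 1. Introduction

Complementarity problems, variational inequalities, and KKT systems are often solved in the form
$$H(x)=0,\qquad x\in X=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$
where $H$ is locally Lipschitzian and the bounds may be infinite. Global convergence is usually enforced through the problem
$$\min\ \theta(x):=(1/2)\|H(x)\|^2,\qquad\text{s.t. }x\in X.\tag{2}$$
Since $H$ may be unavailable outside $X$, many methods evaluate it only in $X$. Ulbrich (Ref. 1) used bound-constrained trust-region subproblems. Bellavia, Macconi, and Morini (Ref. 2) used affine scaling. Qi, Tong, and Li (Ref. 3) showed that feasibility can be maintained with reduced unconstrained subproblems and projections. For continuously differentiable $\theta$, they proved that accumulation points are stationary for (2). For semismooth $H$, they proved superlinear convergence to regular solutions.

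Thus feasibility costs little in the subproblem and nothing in the local rate. In this paper, we ask what it costs globally. To separate this cost from other difficulties, we consider systems that are almost perfectly conditioned everywhere.

**(A1)** $H:\mathbb R^n\to\mathbb R^n$ has a zero $x^*\in X$ and, for some $\varepsilon\in(0,1]$,
$$\|x-y\|\le\|H(x)-H(y)\|\le(1+\varepsilon)\|x-y\|,\qquad\forall x,y\in\mathbb R^n.\tag{3}$$

For the cube $X_n=[-1,1]^n$, we also consider a quantitative form of the smoothness assumption of Ref. 3.

**(A2)** $\theta$ is continuously differentiable, and $\nabla\theta$ has Lipschitz constant $L\ge2$ on the ball $\|x\|\le10\sqrt n$.

Under (3), the range of $H$ is closed, and it is open by invariance of domain, so $H$ is onto. Wherever $H'$ exists, its singular values lie in $[1,1+\varepsilon]$. If (A2) also holds, continuity gives
$$\|H(x)\|\le\|\nabla\theta(x)\|\le(1+\varepsilon)\|H(x)\|.\tag{4}$$

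A *method* is a rule that chooses the next evaluation point from the previous answers and, if randomized, from a random seed. It is *$K$-feasible* if it always chooses points within Euclidean distance $K$ of $X$, and *feasible* if $K=0$. Given $x^0\in X$, it must *halve the residual*, that is, evaluate $H$ at some $x\in X$ with $\|H(x)\|\le\|H(x^0)\|/2$. A randomized method must do so with probability at least $1/2$. We count evaluations in the worst case over $H$ and $x^0$. Our algorithms use only $\theta$ and $\nabla\theta$. In the lower bounds, an evaluation may return the germ of $H$, and hence all derivatives and generalized Jacobians.

Without feasibility, the problem on $X_n$ is easy under (A1) and (A2). By (4), a gradient step of size $1/L$ stays in the ball of (A2) and multiplies $\theta$ by at most $1-1/L$. So $O(L)$ such steps, followed by one projection, suffice. This is the argument of Polyak (Ref. 4). For unconstrained nondegenerate systems, Nesterov (Ref. 5) gave dimension-free bounds for a Gauss–Newton method, and Yudin and Gasnikov (Ref. 6) proved their global phase optimal among methods of that type.

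With constraints, projected gradient methods converge globally if the image $H(X)$ is convex; see Fatkhullin, He, and Hu (Ref. 7). Assumption (A1) does not imply this convexity. Exponential lower bounds are known for Brouwer fixed points (Ref. 8) and for constrained nonsmooth stationarity (Ref. 9), but they do not concern uniformly regular systems. We know of no published result that determines the cost of feasibility for such systems.

We show that, for $\varepsilon=c/\log n$, the cost changes from polynomial to superpolynomial at $c=\pi$. Above this value, the randomized cost on $X_n$ is $\exp(n^{1-\pi/c+o(1)})$. Under (A2) with $L=n^\beta$, deterministic $n^\gamma$-feasible methods on $X_n$, $0\le\gamma<1/2$, have the threshold
$$c\,\min\{\beta,\ 1/2-\gamma\}=\pi/2,$$
above which they need $\exp(n^{1-o(1)})$ evaluations. The hard systems are strongly semismooth and BD-regular at every point, and their solutions are interior. In particular, the lower bounds apply to the method of Ref. 3 on systems that satisfy all of its assumptions.

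The constant has a geometric meaning. The cube has inradius $1$ and circumradius $\sqrt n$. Between these scales, a map satisfying (3) can turn a direction by about $\varepsilon\log\sqrt n=c/2$, which is a right angle when $c=\pi$. Such rotation was studied by John (Ref. 10), and Gutlyanskiĭ and Martio (Ref. 11) proved that the logarithmic spiral is extremal in the plane. The quantity $\varepsilon\log n$ also governs approximation by isometries; see Kalton (Ref. 12).

Sections 2 and 3 describe two search directions and a projected algorithm. Section 4 proves the rotation estimate that we need. Sections 5 and 6 give the upper and lower bounds.

Norms are Euclidean, logarithms are natural, and $P_X$ is the projection onto $X$. The angle between two vectors is denoted by $\angle(\cdot,\cdot)$, and $\mathbb R^I$ is the space of vectors supported on an index set $I$. The letter $C$ denotes absolute constants. Asymptotic statements in $n$ are uniform in $H$, $X$, and the current point, but may depend on fixed parameters such as $c,\beta,\gamma$.

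## 2. Interior Shift and Search Directions

Let $x\in X$ and $r=\|H(x)\|>0$. Put
$$\sigma=r/(\sqrt n\log n),\qquad \xi=2\sigma\sqrt{\log n},\qquad I=\{i\mid u_i-l_i\ge2\xi\}.\tag{5}$$
As in Ref. 3, a threshold depending on the residual selects the nearly active variables. Here we move them into the interior. For $i\in I$, let $y_i$ be the projection of $x_i$ onto $[l_i+\xi,u_i-\xi]$. For $i\notin I$, let $y_i=x_i$. Then $y\in X$ and
$$\|y-x\|\le\xi\sqrt n=2r/\sqrt{\log n}.\tag{6}$$
We compute a direction $d$ at $y$ in one of two ways.

**Gradient Direction.** Let $X=X_n$, let (A2) hold with $L=n^\beta$, and fix $\gamma\in[0,1/2)$. Put $J=\lceil n^{\beta+\gamma-1/2}\rceil$, $h=r/(L\log n)$, and $y^0=y$. Define
$$y^{j+1}=y^j-h\,\nabla\theta(y^j)/\|\nabla\theta(y^j)\|\quad(0\le j<J),\qquad d=y^J-y.\tag{7}$$
This approximately minimizes $\theta(y+d)$ in a trust region of radius $Jh$, with no bound constraints.

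**Sampled Direction.** Given $\Lambda\ge1$ and $N$, draw independent standard Gaussian vectors $G_1,\dots,G_N$ in $\mathbb R^I$. Define
$$d=\sum_{j:\ y+\sigma G_j\in X}\exp\big(-\Lambda\|H(y+\sigma G_j)\|/\sigma\big)\,G_j.\tag{8}$$
Exponentially weighted means are a familiar tool of derivative-free optimization; see, for example, Ref. 13.

## 3. Projected Algorithm

Both directions are used in the same scheme.

**Algorithm 3.1.**

Step 0. Initialization. Given $x^0\in X$, choose $\eta\in(0,1)$ and one of the directions (7), (8). Set $k:=0$.

Step 1. Termination Test. Compute $r=\|H(x^k)\|$. Stop if $r\le\|H(x^0)\|/2$.

Step 2. Interior Shift. Compute $y$ from $x=x^k$ as in Section 2.

Step 3. Search Direction. Compute $d$.

Step 4. Projection. Set $x^{k+1}:=P_X(y+\eta r\,d/\|d\|)$, or $x^{k+1}:=x^k$ if $d=0$. Increase $k$ and go to Step 1.

**Remark 3.1.** With direction (8), the method is feasible. With direction (7), the evaluations lie within $(J-1)h<n^\gamma\sigma$ of $y$. On $X_n$ we have $r\le4\sqrt n$, so $\sigma\le\xi\le1$ for large $n$. Hence the method is $n^\gamma$-feasible. For $\gamma=0$ it is feasible, because $X_n$ contains the ball of radius $\xi$ about $y$.

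**Remark 3.2.** No decrease of $\theta$ is tested. Progress is measured by the distance to $x^*$, which the projection cannot increase.

## 4. Rotation Estimate

We need a bound on the rotation of chords that is uniform in $n$ and has the correct leading constant. The first lemma uses the polarization argument familiar from Ref. 10.

**Lemma 4.1.** Let $H$ satisfy (3) and $H(0)=0$. Then
$$|\langle H(x),H(y)\rangle-\langle x,y\rangle|\le6\varepsilon,\qquad\|x\|,\|y\|\le1.\tag{9}$$
Suppose also that $\varepsilon$ is below a suitable absolute constant. Let $\|p\|=1$, and let $F$ be a two-dimensional subspace containing $H(p)$. Then there are a two-dimensional subspace $E\ni p$ and a linear isometry $Q:E\to F$ such that $Qp=H(p)/\|H(p)\|$ and
$$\|H(x)-Qx\|\le C\varepsilon,\qquad x\in E,\ \|x\|\le1.\tag{10}$$

**Proof.** Inequality (9) follows by polarization, since $(1+\varepsilon)^2-1\le3\varepsilon$.

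Complete $\bar p=H(p)/\|H(p)\|$ to an orthonormal basis $\bar p,\bar q$ of $F$. The vector $q_0=H^{-1}(\bar q)$ has norm in $[1/(1+\varepsilon),1]$, and $|\langle p,q_0\rangle|\le6\varepsilon$. Orthonormalization gives a unit vector $q\perp p$ with $\|q-q_0\|\le C\varepsilon$. Define $Qp=\bar p$ and $Qq=\bar q$.

Let $x=sp+tq$ with $\|x\|\le1$. For a unit vector $\bar w\in\mathbb R^n$, put $w=H^{-1}(\bar w)$, so that $\|w\|\le1$. By (9), with absolute constants,
$$\langle H(x),\bar w\rangle=s\langle p,w\rangle+t\langle q,w\rangle+O(\varepsilon)=\langle sH(p)+tH(q),\bar w\rangle+O(\varepsilon)=\langle Qx,\bar w\rangle+O(\varepsilon).$$
Taking the supremum over $\bar w$ gives (10). □

**Lemma 4.2.** For every $\tau\in(0,1]$, there are $\varepsilon_\tau,C_\tau>0$, independent of $n\ge2$, with the following property. If $H$ satisfies (3) with $\varepsilon\le\varepsilon_\tau$, then for all $y$, all $p\ne0$, and all $t\in(0,1]$,
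$$\angle\big(H(y+tp)-H(y),\,H(y+p)-H(y)\big)\le(1+\tau)\varepsilon\log(1/t)+C_\tau\varepsilon.\tag{11}$$

**Proof.** Choose $h>0$ with $\sinh h\le(1+\tau/4)h$. Then choose an integer $m$ with $104\le\tau mh/4$, and put $t_0=e^{-mh}$. After translation and scaling, we may assume that $y=0$, $H(0)=0$, and $\|p\|=1$.

We first treat $t=t_0$. Apply Lemma 4.1 to a plane $F$ containing $H(p)$ and $H(t_0p)$. Identify $E$ and $F$ with $\mathbb C$ so that $p=1$ and $Q$ is the identity. For $|z|,|\zeta|\le1$, put
$$w(z)=P_FH(z)-z,\qquad S(z,\zeta)=\operatorname{Re}\big[(w(z)-w(\zeta))\overline{(z-\zeta)}\big].$$
Expanding $\|H(z)-H(\zeta)\|^2$ and using (3) and (10), we obtain an absolute constant $C_1$ such that
$$-C_1\varepsilon^2\le S(z,\zeta)\le\varepsilon|z-\zeta|^2+C_1\varepsilon^2.\tag{12}$$

For $z\neq0$, write $w(z)=(A(z)+iB(z))z$ with $A,B$ real. Assume that $C_1\varepsilon\le t_0^2$. Taking $\zeta=0$ in (12) gives $|A(z)|\le2\varepsilon$ for $|z|\ge t_0$. For $z=re^{i\phi}$ and $\zeta=se^{i(\phi+\psi)}$, a direct computation gives
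$$S(z,\zeta)=A(z)(r^2-rs\cos\psi)+A(\zeta)(s^2-rs\cos\psi)+rs\sin\psi\,[B(\zeta)-B(z)].\tag{13}$$

If $r=s\ge t_0$, then (12) and (13) yield $|\sin\psi|\,|B(\zeta)-B(z)|\le13\varepsilon$. Given two points of a circle, there is a third for which $|\sin\psi|\ge1/2$ relative to both. Hence $B$ varies by at most $52\varepsilon$ on each such circle.

Let $\bar B(r)$ be the mean of $B$ on $|z|=r$. Take $s=e^{-h}r\ge t_0$ and $\cos\psi=1/\cosh h$, so that $\sin\psi=\tanh h$. Average (13) over $\phi$, once for $\psi$ and once for $-\psi$, and subtract. The terms containing $A$ cancel. Since $r^2+s^2=2rs\cosh h$, (12) gives
$$|\bar B(s)-\bar B(r)|\le\varepsilon\,\frac{\cosh h-\cos\psi}{\sin\psi}+\frac{C_1\varepsilon^2}{rs\sin\psi}\le\varepsilon\sinh h+\frac{C_1\varepsilon^2}{t_0^2\tanh h}.$$
We sum over $m$ consecutive radii and use $B(1)=0$ to get
$$|B(t_0)|\le m\varepsilon\sinh h+104\varepsilon+mC_1\varepsilon^2/(t_0^2\tanh h).$$
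Now $H(t_0p)=t_0(1+A(t_0)+iB(t_0))$. For small $\varepsilon$, its angle with $H(p)$ is therefore at most
$$|B(t_0)|/(1-2\varepsilon)\le(1+\tau)\varepsilon\log(1/t_0).$$

For $t\in[t_0,1]$ and small $\varepsilon$, (10) bounds the angle by $2C\varepsilon/t_0$. A general $t$ is a power of $t_0$ times a number in $[t_0,1]$. Applying the two estimates at successive scales and adding the angles proves (11). □

The next lemma converts this bound into descent over steps that are not too short.

**Lemma 4.3.** Let $\varepsilon=c/\log n$ and $0<\mu<\pi/(2c)$. There is $\delta=\delta(c,\mu)\in(0,1)$ such that, for large $n$, every $H$ satisfying (3) has the following properties.

(i) If $n^{-\mu}\le t\le1$, the cosine of the angle in (11) is at least $\delta$.

(ii) If $n^{-\mu}\le t\le\delta/8$, then for all $y,\hat x\in\mathbb R^n$,
$$\|H(y)\|-\|H(y+t(\hat x-y))\|\ge t\,\big[(\delta/2)\|\hat x-y\|-4\|H(\hat x)\|\big].\tag{14}$$

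**Proof.** For (i), use Lemma 4.2 with $(1+\tau)c\mu<\pi/2$.

For (ii), assume that $\hat x\ne y$. Put $D_t=H(y+t(\hat x-y))-H(y)$ and $W=H(y)+D_t$. By (3),
$$t\|\hat x-y\|\le\|D_t\|\le2t\|D_1\|.$$
If $W=0$, the left side of (14) equals $\|D_t\|$, and we are done. Otherwise, it is at least $-\langle D_t,W\rangle/\|W\|$. Since $W+D_1=H(\hat x)+D_t$,
$$\Big\|\frac W{\|W\|}+\frac{D_1}{\|D_1\|}\Big\|\le\frac{2(\|H(\hat x)\|+\|D_t\|)}{\|D_1\|}.$$
By (i), the left side of (14) is thus at least $(\delta-4t)\|D_t\|-4t\|H(\hat x)\|$. □

## 5. Global Convergence and Upper Bounds

In this section, (A1) holds with $\varepsilon=c/\log n$, and $n$ is large. By (3) and (6),
$$\|x-x^*\|=(1+o(1))r,\qquad\|y-x^*\|=(1+o(1))r.\tag{15}$$

**Lemma 5.1.** If $\cos\angle(d,x^*-y)\ge\eta$ at iteration $k$, then
$$\|x^{k+1}-x^*\|^2\le(1-\eta^2/2)\|x^k-x^*\|^2.$$
Consequently, there is $k_0=k_0(\eta)$ such that $k_0$ consecutive iterations of this kind halve the residual.

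**Proof.** The projection is nonexpansive and fixes $x^*$. Hence
$$\|x^{k+1}-x^*\|^2\le\|y-x^*\|^2-2\eta^2r\|y-x^*\|+\eta^2r^2=(1-\eta^2+o(1))r^2.$$
Now use (15). By (3), dividing the distance by four halves the residual. □

It remains to verify the angle condition for the two directions.

**Lemma 5.2.** Let $X=X_n$, and let (A2) hold with $L=n^\beta$, $\beta>0$. Suppose that $b:=\min\{\beta,1/2-\gamma\}<\mu<\pi/(2c)$, and take $\delta$ from Lemma 4.3. Then direction (7) satisfies $\cos\angle(d,x^*-y)\ge\delta/2$.

**Proof.** We have
$$rn^{-b}/\log n\le Jh\le2rn^{-b}/\log n.$$
So all $y^j$ lie in the ball of (A2), and $r_j:=\|H(y^j)\|=(1+o(1))r$. By (4), the steps in (7) are well defined. By (4) and (A2),
$$r_{j+1}^2\le r_j^2-2hr_j+hr/\log n,$$
and therefore $r_{j+1}\le r_j-(1-o(1))h$.

Put $D=H(y+d)-H(y)$. Then
$$(1-o(1))Jh\le r_0-r_J\le\langle D,-H(y)\rangle/r_0\le\|D\|\le(1+\varepsilon)\|d\|\le(1+\varepsilon)Jh.$$
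It follows that $\|d\|=(1+o(1))Jh$ and $\angle(D,-H(y))=o(1)$.

Let $v=x^*-y$, $t=\|d\|/\|v\|$, and $p=d/t$. Then $n^{-\mu}\le t\le1$ and $-H(y)=H(y+v)-H(y)$. Lemma 4.3(i) gives
$$\cos\angle\big(H(y+p)-H(y),\,H(y+v)-H(y)\big)\ge\delta-o(1).$$
Since $\|p\|=\|v\|$, inequality (9), translated and scaled, yields $\cos\angle(p,v)\ge\delta-o(1)$. □

For the sampled direction, we use Gaussian concentration (Ref. 14, Theorem 5.5). If $G$ is standard Gaussian, $f$ has Lipschitz constant $2$, and $\mathbb Ef(G)=0$, then
$$\mathbb E\,e^{sf(G)}\le e^{2s^2},\qquad\forall s\in\mathbb R.\tag{16}$$

**Lemma 5.3.** Let $X$ be any box. Let $0<\mu<\pi/(2c)$ and $\tau\in(0,1)$, and take $\delta$ from Lemma 4.3. Put
$$M=\max\{1,\,n^{1/2-\mu}\log n\},\qquad\Lambda=3M/\delta,\qquad N=\lceil128\,n\,e^{20\Lambda^2}/\tau\rceil.$$
With probability at least $1-\tau$, direction (8) is nonzero and satisfies $\cos\angle(d,x^*-y)\ge\delta/40$.

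**Proof.** Let $\hat x_i=x_i^*$ for $i\in I$, and $\hat x_i=y_i$ otherwise. Then $\hat x\in X$ and $\|\hat x-x^*\|\le2\xi\sqrt n=o(r)$. In particular, $k:=|I|\ge1$ by (15). Put
$$v=(\hat x-y)/\sigma\in\mathbb R^I,\qquad t=M/(\sqrt n\log n).$$
We have
$$n^{-\mu}\le t=o(1),\qquad t\|v\|=(1+o(1))M,\qquad t\|H(\hat x)\|/\sigma=o(M).\tag{17}$$
The convex set $\Omega=\{G\in\mathbb R^I\mid y+\sigma G\in X\}$ contains $v$ and all $G$ with $\|G\|_\infty\le2\sqrt{\log n}$. Its Gaussian measure is at least $1-2/n\ge1/2$.

*Moment bounds.* Let $f(G)$ be $-\|H(y+\sigma G)\|/\sigma$ minus its Gaussian mean. Then (16) applies. By the Cauchy–Schwarz inequality,
$$Z:=\mathbb E[1_\Omega e^{\Lambda f}]\ge\mathbb P(\Omega)^2/\mathbb Ee^{-\Lambda f}\ge e^{-2\Lambda^2}/4.$$
Let $\nu$ be the probability measure with density $\rho=1_\Omega e^{\Lambda f}/Z$ relative to the Gaussian measure. By (16),
$$\mathbb E\rho^2\le16e^{12\Lambda^2},\qquad\mathbb E\rho^4\le256e^{40\Lambda^2}.\tag{18}$$
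For any polynomial $\varphi$, the Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E_\nu\varphi\le2\log\mathbb E[\rho e^{\varphi/2}]\le16\Lambda^2+\log\mathbb Ee^\varphi.$$
Put $m=\mathbb E_\nu G$. We apply this bound first to $\varphi=\langle m,G\rangle$, for which $\log\mathbb Ee^\varphi=\|m\|^2/2$. We then apply it to $\varphi=-s\|G\|^2$ with $s=4\Lambda/\sqrt n$, for which $\log\mathbb Ee^\varphi=-(k/2)\log(1+2s)\le-ks+ks^2$. The results are
$$\|m\|\le6\Lambda,\qquad\mathbb E_\nu\|G\|^2\ge k-8\Lambda\sqrt n.\tag{19}$$

*Direction of the mean.* The map $TG=(1-t)G+tv$ sends $\Omega$ into itself. If $q$ is the Lebesgue density of $\nu$, then
$$\mathbb E_\nu\big[(1-t)^kq(TG)/q(G)\big]=\nu(T\Omega)\le1.$$
By the Jensen inequality, the logarithm of the bracket has nonpositive mean. Since $q$ is proportional to $\exp(\Lambda f-\|G\|^2/2)$ on $\Omega$, this reads
$$t(1-t)\langle m,v\rangle\ge\Lambda\,\mathbb E_\nu[f(TG)-f(G)]+\big[k\log(1-t)+(t-t^2/2)\mathbb E_\nu\|G\|^2\big]-t^2\|v\|^2/2.\tag{20}$$
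By (14), (17), and (19), the first term on the right is at least
$$\Lambda t\big[(\delta/2)(\|v\|-\|m\|)-4\|H(\hat x)\|/\sigma\big]=(3/2-o(1))M^2.$$
For the second term, we use $\log(1-t)\ge-t-t^2$, (19), and $t\sqrt n=M/\log n$. It is at least
$$-(3/2)nt^2-8t\Lambda\sqrt n=-o(M^2).$$
The last term equals $-(1/2+o(1))M^2$. Thus (20) gives
$$\langle m,v\rangle/\|v\|\ge(1-o(1))M.\tag{21}$$

*Sampling error.* The vector $d$ is a positive multiple of $\hat m=N^{-1}\sum_j\rho(G_j)G_j$, whose expectation is $m$. By (18) and $\mathbb E\|G\|^4\le4n^2$,
$$\mathbb E\|\hat m-m\|^2\le\mathbb E[\rho^2\|G\|^2]/N\le32ne^{20\Lambda^2}/N\le\tau/4.$$
So $\|\hat m-m\|\le1/2$ with probability at least $1-\tau$. In that event, $\|\hat m\|\le19M/\delta$, and (21) gives $\cos\angle(d,v)\ge\delta/38-o(1)$. Finally, $\angle(v,x^*-y)=o(1)$. □

We can now state the upper bounds.

**Theorem 5.1.** Fix $c>0$, let $n$ be large, and let (A1) hold with $\varepsilon=c/\log n$.

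(i) On any box, a randomized feasible method that uses only values of $\theta$ halves the residual in $O(n)$ evaluations if $c<\pi$, and in at most $\exp(n^{1-\pi/c+o(1)})$ evaluations if $c\ge\pi$.

(ii) Let $X=X_n$, and let (A2) hold with $L=n^\beta$, $\beta>0$. If $0\le\gamma<1/2$ and $c\min\{\beta,1/2-\gamma\}<\pi/2$, a deterministic $n^\gamma$-feasible method halves the residual in $O(1+n^{\beta+\gamma-1/2})$ evaluations. For $\gamma=0$, the method is feasible.

(iii) On any box, a deterministic feasible method halves the residual in at most $9^n+1$ evaluations.

**Proof.** For (i), apply Lemmas 5.1 and 5.3 with $\eta=\delta/40$ and $\tau=1/(2k_0)$. If $c<\pi$, choose $\mu>1/2$, so that $M=1$ and $N=O(n)$. If $c\ge\pi$, then $\log N=O(n^{1-2\mu}\log^2n)$, and $\mu$ may be taken arbitrarily close to $\pi/(2c)$.

Part (ii) follows from Lemmas 5.1 and 5.2 with $\eta=\delta/2$, and from Remark 3.1.

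For (iii), let $r=\|H(x^0)\|$. Evaluate $H$ on a maximal $(r/4)$-separated subset of $\{x\in X\mid\|x-x^0\|\le r\}$. By comparison of volumes, this subset has at most $9^n$ points. One of them lies within $r/4$ of $x^*$. □

The rotation estimate also tells when stationarity is enough.

**Proposition 5.1.** Let $X=X_n$, and let (A1), (A2) hold with $\varepsilon=c/\log n$ and $L=n^\beta$, where $0<c\beta<\pi/2$. For large $n$, the only stationary point of (2) is $x^*$.

**Proof.** Choose $\beta<\mu<\pi/(2c)$ and $t=n^{-\mu}$. Inequality (14) with $\hat x=x^*$ gives $\theta(x+t(x^*-x))\le(1-\delta t/4)\theta(x)$. By (A2) and $\|x^*-x\|^2\le2\theta(x)$,
$$\langle\nabla\theta(x),x^*-x\rangle\le-(\delta/4-Lt)\theta(x),\qquad\forall x\in X.$$
Since $Lt\to0$, no $x\ne x^*$ is stationary. □

## 6. Lower Bounds

In this section, $X=X_n$, $n\ge2$, and $x^0=0$. Put $R=\sqrt n/2$, let $e_1$ be the first coordinate vector, and define
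$$H_0(x)=\sqrt{1+\varepsilon}\,(x-Re_1).$$
For $n>4$, the zero of $H_0$ lies outside $X$. We construct solvable systems that a feasible method cannot distinguish from $H_0$. Hiding a direction from the queries is the classical technique of Nemirovski and Yudin (Ref. 15). We combine it with the logarithmic spiral of Refs. 10 and 11.

Let $\mathcal Z$ be the set of unit vectors $z$ with $z_1=0$ and $z_i=\pm1/\sqrt{n-1}$ for $i\ge2$. For $z\in\mathcal Z$, let $E=\operatorname{span}\{z,e_1\}$, and let $x_\perp$ be the projection of $x$ onto $E^\perp$. We use parameters $K\in(0,R/e^2)$ and $a\ge0$ such that
$$\omega+2a\le\log(1+\varepsilon),\qquad\text{where }\ \omega:=\frac{\pi}{2[\log(R/K)-2]}.\tag{22}$$
In particular, $\omega,a\le1$.

**Lemma 6.1.** Let (22) hold and let $z\in\mathcal Z$. Let $g:E^\perp\to\mathbb R$ satisfy $g(0)=0$ and $\|\nabla g\|\le a$, and let $\nabla g$ have Lipschitz constant $4/K$. Then there is a map $H$ with Lipschitzian Jacobian such that:

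(i) (A1) holds with $x^*=Rz\in\operatorname{int}X$;

(ii) $\nabla\theta$ has Lipschitz constant $C\sqrt n/K$ on the ball $\|x\|\le11\sqrt n$;

(iii) $H=H_0$ on the open set $U=\{x\mid x_1^2+(\langle x,z\rangle-g(x_\perp))^2<K^2\}$.

**Proof.** Take the piecewise linear function that rises from $0$ to $\pi/2$ on $[\log K+1,\log R-1]$ and is constant on either side. Mollify it with a fixed kernel supported in $[-1,1]$. The result $\chi$ vanishes below $\log K$, equals $\pi/2$ above $\log R$, and satisfies $0\le\chi'\le\omega$ and $|\chi''|\le C$.

Identify $E$ with $\mathbb C$ by $z=1$, $e_1=i$. Let $\Phi$ fix the component in $E^\perp$ and act on the component in $E$ by
$$w\mapsto w\,e^{i\chi(\log|w|)}.$$
Put
$$T(x)=x-g(x_\perp)z,\qquad\Psi=T^{-1}\circ\Phi\circ T,\qquad H=\sqrt{1+\varepsilon}\,(\Psi-Re_1).$$
The maps $\Phi$ and $T$ are diffeomorphisms, whose inverses are obtained by changing the signs of $\chi$ and $g$.

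A planar shear of slope $s$ has singular values $\exp(\pm\operatorname{arsinh}(s/2))\in[e^{-|s|/2},e^{|s|/2}]$. In polar frames, $\Phi'$ is a shear of slope at most $\omega$. Also, $T'$ is a shear of slope at most $a$. By (22), both $\Psi$ and $\Psi^{-1}$ have Lipschitz constant $\sqrt{1+\varepsilon}$, which gives (3). Since $\Psi(Rz)=Re_1$, part (i) follows.

The Jacobians of $\Phi$, $T$, and $T^{-1}$ are bounded and have Lipschitz constant $C/K$. So does $H'$. As $\nabla\theta=(H')^TH$ and $\|H\|\le C\sqrt n$ on the ball, we obtain (ii). Finally, $\Phi$ fixes $T(x)$ for $x\in U$, which proves (iii). □

**Lemma 6.2.** Let (22) hold with $K\ge4$. Suppose that a $(K/4)$-feasible method halves the residual within $N$ evaluations for every map of Lemma 6.1.

(i) If the method is randomized, then $N\ge(1/4)e^{K^2/32}$.

(ii) If the method is deterministic, then $N+1\ge e^{a^2(n-1)/16}$.

**Proof.** Run the method on $H_0$ for at most $N$ evaluations. Let $S$ consist of $0$ and the evaluated points. This run fails, because
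$$\|H_0(x)\|\ge(1-1/R)\|H_0(0)\|>\|H_0(0)\|/2,\qquad x\in X.$$
Each $s\in S$ has $|s_1|\le1+K/4\le K/2$. Suppose that
$$|\langle s,z\rangle-g(s_\perp)|\le K/2,\qquad\forall s\in S.\tag{23}$$
Then $S\subset U$. The method receives the same answers on $H$ as on $H_0$, so it fails on $H$ as well.

Choose $z$ uniformly in $\mathcal Z$, independently of the run. Let $w'$ denote $w$ with its first coordinate deleted. The Hoeffding inequality gives
$$\mathbb P\big(|\langle w,z\rangle|>\lambda\|w'\|\big)\le2e^{-\lambda^2(n-1)/2},\qquad\lambda\ge0.\tag{24}$$

(i) Take $g=0$. We have $|\langle s,z\rangle|\le|\langle P_Xs,z\rangle|+K/4$ and $\|(P_Xs)'\|\le\sqrt{n-1}$. By (24), condition (23) fails with probability at most $2Ne^{-K^2/32}$. This bounds the probability of success averaged over $z$, which is at least $1/2$.

(ii) Suppose that $N+1<e^{a^2(n-1)/16}$. Apply (24) with $\lambda=a/2$ to all pairs of points of $S$. A union bound, as in the Johnson–Lindenstrauss lemma, gives $z$ such that $|\langle w,z\rangle|\le(a/2)\|w'\|$ for all $w\in S-S$. Since $\|w'\|^2=\langle w,z\rangle^2+\|w_\perp\|^2$, we get $|\langle w,z\rangle|\le a\|w_\perp\|$.

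Thus $s_\perp\mapsto\langle s,z\rangle$, $s\in S$, is well defined and has Lipschitz constant $a$. By the McShane formula and truncation, it extends to a bounded function $g_0$ on $E^\perp$ with the same constant. With $\lambda=K/2$, put
$$g_1(x)=\sup_y\inf_w\big[g_0(w)+\|w-y\|^2/(2\lambda)-\|y-x\|^2/\lambda\big].$$
Lasry and Lions (Ref. 16) proved that, for bounded uniformly continuous $g_0$, this function is differentiable and its gradient has Lipschitz constant $2/\lambda=4/K$.

Each of the two convolutions preserves the Lipschitz constant $a$. The first lowers the function by at most $a^2\lambda/2$, and the second raises it by at most $a^2\lambda/4$. Hence $|g_1-g_0|\le K/4$. Since $g_0(0)=0$, the function $g=g_1-g_1(0)$ satisfies both (23) and the hypotheses of Lemma 6.1. This is a contradiction. □

The following theorem shows that the thresholds of Theorem 5.1, and its exponents above those thresholds, are sharp.

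**Theorem 6.1.** Fix $c,\beta>0$ and $\gamma\in[0,1/2)$ with
$$c\min\{\beta,\,1/2-\gamma\}>\pi/2.$$
Consider the systems on $X_n$ that satisfy (A1), (A2) with $\varepsilon=c/\log n$ and $L=n^\beta$. Let $N_{\rm ran}$ and $N_{\rm det}$ be the least numbers of evaluations with which randomized and deterministic $n^\gamma$-feasible methods halve the residual. Then there is $c_0>0$ such that, for large $n$,
$$N_{\rm ran}=\exp\big(n^{1-\pi/c+o(1)}\big),\qquad\exp(c_0n/\log^2n)\le N_{\rm det}\le9^n+1.$$
The same estimates hold for feasible methods. They also hold if (A2) is dropped, or if $H$ is required to have a Lipschitzian Jacobian.

**Proof.** The upper bounds are parts (i) and (iii) of Theorem 5.1. For the lower bounds, choose $\kappa$ with
$$\max\{\gamma,\,1/2-\beta\}<\kappa<1/2-\pi/(2c),$$
and put $K=n^\kappa$. Then
$$\omega=\big[\pi/(1-2\kappa)+o(1)\big]/\log n,\qquad\pi/(1-2\kappa)<c.$$
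So (22) holds with $a=[\log(1+\varepsilon)-\omega]/2$, which is at least a positive constant times $1/\log n$. For large $n$, we also have $K\ge4$, $n^\gamma\le K/4$, and $C\sqrt n/K\le n^\beta$. Hence the maps of Lemma 6.1 belong to the class.

Lemma 6.2(ii) gives the bound on $N_{\rm det}$. Lemma 6.2(i) gives $N_{\rm ran}\ge(1/4)\exp(n^{2\kappa}/32)$, and $2\kappa$ may be taken arbitrarily close to $1-\pi/c$. □

For a condition number independent of $n$, the gap is between constant and exponential cost.

**Corollary 6.1.** For each fixed $\varepsilon\in(0,1]$, there are $L$ and $c_0>0$, independent of $n$, with the following property. On the systems on $X_n$ satisfying (A1), (A2), the unconstrained gradient method with a final projection halves the residual in $O(L)$ evaluations. Every randomized feasible method needs at least $e^{c_0n}$ evaluations for large $n$.

**Proof.** The first claim was shown in Section 1. For the second, apply Lemmas 6.1 and 6.2(i) with $a=0$ and $K=R\exp\big(-2-\pi/[2\log(1+\varepsilon)]\big)$. □

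**Remark 6.1.** Proposition 5.1 is sharp as well. Let $\pi/(2c)<\beta'<\beta$. For large $n$, take $H$ from Lemma 6.1 with $K=n^{1/2-\beta'}$, $a=0$, and $g=0$. The map $x\mapsto H(x-e_1)$ satisfies (A1) and (A2), with zero $e_1+Rz\in X$. Near $e_1$ it equals $\sqrt{1+\varepsilon}\,(x-(1+R)e_1)$. So $e_1$ is a strict local minimizer of (2) that does not solve (1). Thus, for $\pi/(2\beta)<c<\pi$, a method that stops at stationary points, such as that of Ref. 3, can fail, while Algorithm 3.1 remains feasible and succeeds at polynomial cost.

**Remark 6.2.** The results are asymptotic, and the constants in Section 5 are not meant for computation. The upper bounds use (3) on all of $\mathbb R^n$, although the feasible methods never evaluate $H$ outside $X$. We have not determined whether polynomial cost is possible exactly at the thresholds.
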